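# The Optimal Cost of Reducing Non-Monotone Submodular Cover to Unconstrained Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The streaming algorithms of Crawford and of Wang, Yang, Zhang, and Zhang reduce non-monotone submodular cover to unconstrained maximization. Given an $\alpha$-approximate maximization subroutine, they reach $\alpha(1-\epsilon)$ times the threshold at about $4/\epsilon^2$ times the optimal cost. We ask how much such a reduction has to pay. The algorithm may make polynomially many value queries to a non-negative submodular function, and may call the subroutine as a black box with any elements forced in or out. For every fixed $\alpha\in(1/2,1]$, we prove that the best cost ratio in this model is
$$(1+o(1))\,\frac{(2\alpha-1)^2}{2\epsilon^2}\qquad\text{as }\epsilon\to0 .$$
A deterministic single-pass algorithm attains this ratio when it is given an upper bound on the optimal cost. The lower bound holds even for offline randomized algorithms with adaptive calls and unit costs. Thus the ratio $O(1/\epsilon)$ known for $\alpha=1/2$ extends to no larger $\alpha$ in this model, even if unconstrained maximization is solved exactly.

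**Key words:** submodular cover; bicriteria algorithm; streaming model; black-box reduction; lower bound

## 1 Introduction

In the submodular cover problem, we look for a cheapest set $S$ whose value $f(S)$ reaches a threshold $\tau$. The problem models tasks such as choosing a small summary of prescribed quality. When $f$ is monotone, the greedy algorithm reaches $(1-\epsilon)\tau$ with cost ratio $O(\log(1/\epsilon))$. When $f$ is non-monotone, even finding a feasible set is hard, since polynomially many value queries cannot approximate $\max f$ within a constant better than $1/2$ [1].

Crawford [2] and Wang et al. [3] isolate this difficulty in a subroutine. Their algorithms accept any $\alpha$-approximation algorithm for unconstrained maximization and return a set of value at least $\alpha(1-\epsilon)\tau$. It is useful to keep $\alpha$ as a parameter, because structured objectives allow $\alpha>1/2$. Graph cuts, the test objective of Ref. [3], allow $0.878$ [4], and an exact solver gives $\alpha=1$.

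The cost ratio of both reductions is about $4/\epsilon^2$ for every $\alpha$. This suggests a question: *once unconstrained maximization is taken care of, how expensive is non-monotone cover?* One might hope for the logarithmic ratio of the monotone case, or at least for the ratio $O(1/\epsilon)$ now known at $\alpha=1/2$ [5]. We show that neither is possible for a black-box reduction, and we determine the optimal ratio with its leading constant.

### 1.1 Related work

**(1) Non-monotone submodular cover**

Building on the disjoint buffers of Alaluf et al. [6], Crawford [2] obtained coverage $\alpha(1-\epsilon)$ with cost ratio $(1+\epsilon)(4/\epsilon^2+1)$. Wang et al. [3] stated the ratio $(1+\epsilon)(2+\epsilon)^2/(\epsilon^2\omega^2)$ for $\omega$-approximately submodular functions. We know of no asymptotically better reduction for general $\alpha>1/2$.

For unit costs, Chen and Crawford [7] obtained coverage $1-\epsilon$ with ratio $O(1/\epsilon)$ from an exact subroutine for *cardinality-constrained* maximization. Our lower bound shows that an exact unconstrained subroutine cannot do the same.

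**(2) Bicriteria maximization**

Feldman and Kuhnle [5] reached $1/2-\epsilon$ of the optimum with budget violation $O(1/\epsilon)$, and Liu and Zhang [8] reduced the query complexity. The analysis in Ref. [5] exploits an extra term in the guarantee of double greedy [9]. We borrow this idea in Lemma 5.

Kuhnle [10] studied the related task of pruning the ground set while retaining a good feasible solution.

**(3) Query lower bounds**

Our lower bound uses the hidden-partition method of Feige et al. [1] and Vondrák [11], and it contains a version of the cut instance of Ref. [1]. Oveis Gharan and Vondrák [12] combined a hidden cut with coverage terms to prove hardness under constraints; see Ref. [5] for a bicriteria version. These bounds concern value queries. Here the hidden sets must also stay hidden from a subroutine that may return exact maximizers.

### 1.2 Our contributions

Fix $\alpha\in(1/2,1]$. In the black-box model of Section 2, we prove the following for non-negative submodular functions.

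- We give a deterministic algorithm with coverage $\alpha(1-\epsilon)$ and cost ratio $(2\alpha-1)^2/(2\epsilon^2)+O(\epsilon^{-3/2})$. Given an upper bound on the optimal cost, it needs one pass. The leading constant improves on Refs. [2, 3] by the factor $8/(2\alpha-1)^2$.
- We show that the leading constant is optimal. For sufficiently small fixed $\epsilon$, an algorithm that achieves a smaller constant with probability $2/3$ needs exponentially many queries and calls, whatever its memory.

### 1.3 Paper organization

Section 2 defines the model and collects known tools. Section 3 presents the algorithms, Section 4 proves the lower bound, and Section 5 concludes.

## 2 Preliminary

An instance consists of a ground set $G$ of size $n$, a submodular function $f:2^G\to\mathbf R_{\ge0}$, an additive cost $c$ with positive element costs, and a threshold $0<\tau\le\max f$. Let
$$OPT=\min\{c(S): f(S)\ge\tau\}.$$
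We write $f(x|S)=f(S\cup\{x\})-f(S)$, $a_+=\max\{a,0\}$, and $[A,B]=\{S:A\subseteq S\subseteq B\}$.

Ref. [3] calls $f$ approximately submodular with parameter $\omega\in(0,1]$ if $\omega f(x|V_2)\le f(x|V_1)$ whenever $V_1\subseteq V_2$ and $x\notin V_2$. Taking $V_1=V_2$ gives $(1-\omega)f(x|V_1)\ge0$. Hence every non-monotone function in that class has $\omega=1$, and our setting contains all of them.

**Definition 1** An *$\alpha$-maximizer* for $f$ is a map $\mathcal A$ that assigns to each pair $A\subseteq B$ a set $\mathcal A(A,B)\in[A,B]$ of value at least $\alpha\max_{[A,B]}f$. A *black-box algorithm* accesses $f$ only by value queries and by calls to $\mathcal A$. Its guarantee must hold for every $\alpha$-maximizer.

The reductions in Refs. [2, 3] are of this kind and use only $A=\varnothing$.

**Definition 2** Let $\beta(\alpha,\epsilon)$ be the infimum of the numbers $\beta$ for which some black-box algorithm, on every instance and with probability at least $2/3$, returns a set $S$ with
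$$c(S)\le\beta\cdot OPT\qquad\text{and}\qquad f(S)\ge\alpha(1-\epsilon)\tau .$$
The number of queries and calls must be polynomial in $n$ and $\log(c(G)/\min_xc(x))$.

Throughout the paper,
$$\alpha\in(1/2,1],\qquad C=2\alpha-1,\qquad \bar\alpha=1-\alpha,$$
and $\delta$ is the reciprocal of an integer that is at least $100$. We use two known results.

**Lemma 1** (Ref. [13], Lemma 2.2) If $g$ is non-negative submodular and a random set $X$ contains each element with probability at most $p$, then $E[g(X)]\ge(1-p)g(\varnothing)$.

**Lemma 2** (Ref. [9], proof of Theorem 3.3 in the arXiv version) Given $A\subseteq B$, deterministic double greedy makes $O(n^2)$ queries and returns $S\in[A,B]$ with
$$f(S)\ge\tfrac12\max_{[A,B]}f+\tfrac14\big(f(A)+f(B)\big).$$

We also use three elementary facts.

- **(F1)** A convex function of $|S\cap X|$ is supermodular in $S$.
- **(F2)** The positive part of a non-decreasing or non-increasing supermodular function is supermodular.
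- **(F3)** The product of two non-negative supermodular functions is supermodular if both are non-decreasing or both are non-increasing.

## 3 Algorithms for the Cover Problem

We start from the routine of Refs. [2, 3], which we call Buffers$(\ell,\kappa)$. It keeps disjoint sets $T_1,\dots,T_\ell$, initially empty. An arriving element $x$ with $c(x)\le\kappa$ joins the first $T_a$ for which $f(x|T_a)\ge c(x)\tau/(\ell\kappa)$. All other elements are discarded. The routine stops as soon as a buffer has value at least $\tau$. The next lemma restates the analysis of Ref. [2].

**Lemma 3** Every buffer costs at most $(\ell+1)\kappa$. Suppose that no buffer reaches $\tau$. Let $Y=\bigcup_aT_a$, and let $O$ be a set with $c(O)\le\kappa$. Then:

(a) $f(Y\cup O)\le f(Y)+\tau/\ell$.

(b) For every set $X$, some index $a$ satisfies
$$f(X\cup T_a\cup(O\cap Y))\ge(1-1/\ell)f(X\cup O)-\tau/\ell .$$

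**Proof** Before its last insertion a buffer has value below $\tau$, and hence cost below $\ell\kappa$. This proves the cost bound.

By the rejection rule and submodularity, adding $O\setminus Y$ to any superset of any $T_a$ gains at most $\tau/\ell$. This gives (a). Lemma 1, applied to a uniformly random buffer, yields an index $a$ with $f(X\cup O\cup T_a)\ge(1-1/\ell)f(X\cup O)$. This gives (b). ■

### 3.1 Algorithm with a known cost bound

In this subsection the algorithm is offline and receives a number $\kappa\ge OPT$. We rescale $f$ and $c$ so that $\tau=\kappa=1$, and we let $O$ be an optimal set. The algorithm has three ingredients.

- It grows many sets in rounds. Later rounds leave smaller marginal gains, but the sets may then do more harm to $O$. The algorithm selects the round with the best balance.
- It passes an element to $\mathcal A$ only with the probability needed to make the expected loss small.
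- It runs double greedy. Either this already reaches the value $\alpha$, or it certifies a smaller cost bound.

> **Algorithm 1 Shortlist-Known-$\kappa$** (for $0<\epsilon\le\delta^2$)
>
> Whenever one of the sets $T_a$, $Y$, $S_i$ below has value at least $1$, return it.
>
> **Step 1:** Delete the elements of cost above $1$. Run Buffers$(1/\delta,1)$ and let $Y$ be the union of the buffers. Set $D:=f(Y)+\delta$, $L:=\lceil D/(\delta\epsilon)\rceil$, and $S_1,\dots,S_L:=\varnothing$.
>
> **Step 2:** In each round $j=1,\dots,1/\delta-1$, process every $x\notin Y$ in turn. If $\max_if(x|S_i)\ge\delta\epsilon\,c(x)$, record this maximum as $m_j(x)$ and add $x$ to one set attaining it. Otherwise set $m_j(x):=0$. Let $S_i^j$ denote $S_i$ after round $j$.
>
> **Step 3:** Run double greedy on $[S_i,S_i\cup Y]$ for each $i$. If some result has value at least $\alpha$, return it.
>
> **Step 4:** Put $\lambda_j:=(1-j\delta)\epsilon$, and choose $j$ minimizing $\sum_xm_j(x)/\lambda_j$. For $x\notin Y$, set
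> $$y(x):=\big(1-\lambda_jc(x)/m_j(x)\big)_+,$$
> with $y(x):=0$ if $m_j(x)=0$.
>
> **Step 5:** In order of non-increasing cost, assign to the elements $x\notin Y$ consecutive half-open intervals of lengths $y(x)$, starting at $0$. For $s\in[0,1)$, let $K_s$ consist of the elements whose interval meets $s+\mathbf Z$.
>
> **Step 6:** Return the most valuable of the sets $\mathcal A(\varnothing,Y\cup S_i^j\cup K_s)$ over all $i$ and $s$.

Step 5 is systematic sampling [14]. There are at most $n+1$ distinct sets $K_s$, and for uniform $s$ we have $\Pr[x\in K_s]=y(x)$. In every prefix of the cost order, the number of selected elements exceeds the sum of the $y(x)$ by at most one. Since all costs are at most $1$, summation by parts gives
$$c(K_s)\le1+\sum_xc(x)y(x)\qquad\text{for every }s.\tag{1}$$

**Lemma 4** The output of Algorithm 1 has value at least $\alpha(1-\epsilon)$.

**Proof** We may assume that Step 6 is reached. Choose $i$ and $s$ uniformly and independently. The set $S_i^j$ is disjoint from $Y$ and contains each element with probability at most $j/L$. By submodularity, Lemma 1, and Lemma 3(a),
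$$\begin{aligned}E[f(O\cup S_i^j)]-f(O)&\ge E[f(O\cup Y\cup S_i^j)]-f(O\cup Y)\\&\ge-\frac jLf(O\cup Y)\ge-\frac{jD}{L}\ge-j\delta\epsilon .\end{aligned}$$

Next, every $x\in O\setminus Y$ and every $i$ satisfy
$$(1-y(x))\,f(x|S_i^j)_+\le\lambda_jc(x).$$
Indeed, if $m_j(x)=0$, then $f(x|S_i^j)_+\le\delta\epsilon\,c(x)\le\lambda_jc(x)$. Otherwise $f(x|S_i^j)_+\le m_j(x)$, and the definition of $y(x)$ applies.

The set $X=S_i^j\cup(O\cap(Y\cup K_s))$ is available to $\mathcal A$ in Step 6, and
$$E[f(X)]\ge E[f(O\cup S_i^j)]-E\Big[\sum_{x\in O\setminus(Y\cup K_s)}f(x|S_i^j)_+\Big]\ge1-j\delta\epsilon-\lambda_j=1-\epsilon .$$
So one of the calls returns a set of value at least $\alpha(1-\epsilon)$. ■

**Lemma 5** The output of Algorithm 1 costs at most $(C^2+15\delta)/(2\epsilon^2)$.

**Proof** As in Lemma 3, $c(Y)\le2/\delta^2$ and $c(S_i)\le1+1/(\delta\epsilon)$. Since $\epsilon\le\delta^2$,
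$$1+c(Y)+c(S_i)\le\frac{3\delta}{2\epsilon^2}.\tag{2}$$
This covers every return before Step 4, so assume that Step 4 is reached.

Let $F$ be the average of the final values $f(S_i)$. Each element lies in at most a fraction $1/(\delta L)\le\epsilon/D\le\delta$ of the sets $S_i$. For uniform $i$, Lemma 1 and the bound $f(Y)<1$ give
$$E[f(S_i\cup O)]\ge1-\delta,\qquad E[f(S_i\cup Y)]\ge(1-\delta)f(Y)\ge D-2\delta .$$
By Lemma 3(b), the maximum of $f$ on $[S_i,S_i\cup Y]$ is at least $1-3\delta$ on average. Step 3 did not return, so Lemma 2 implies
$$\alpha>\tfrac12(1-3\delta)+\tfrac14(F+D-2\delta).$$
Thus $F+D<2C+8\delta$, and the inequality of arithmetic and geometric means gives
$$F(D+\delta)\le(C+5\delta)^2 .$$

The gains recorded in Step 2 telescope, so
$$\sum_j\sum_xm_j(x)\le LF\le\frac{F(D+\delta)}{\delta\epsilon},\qquad\text{while}\qquad\sum_j\lambda_j=\frac{(1-\delta)\epsilon}{2\delta}.$$
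The inequality $t(1-t)\le1/4$ gives $c(x)y(x)\le m_j(x)/(4\lambda_j)$. By the choice of $j$,
$$\sum_xc(x)y(x)\le\frac{F(D+\delta)}{2(1-\delta)\epsilon^2}\le\frac{C^2+12\delta}{2\epsilon^2}.$$
Combining this with (1) and (2) proves the lemma. ■

Undoing the scaling gives the following theorem.

**Theorem 1** Let $0<\epsilon\le\delta^2$ and $\kappa\ge OPT$. Algorithm 1 makes $\mathrm{poly}(n,1/\epsilon)$ queries and calls, and its output $S$ satisfies:

- $f(S)\ge\alpha(1-\epsilon)\tau$;
- $c(S)\le\dfrac{(2\alpha-1)^2+15\delta}{2\epsilon^2}\cdot\kappa$.

### 3.2 Single-pass algorithm

During the pass we fill buffers of finer accuracy. Algorithm 1 then runs on the stored elements. As in Refs. [2, 3], we are given a number $U\ge OPT$ and try geometric guesses of $OPT$.

> **Algorithm 2 Shortlist-One-Pass** (for $0<\epsilon\le\delta^2$)
>
> **Step 1:** If $f(\varnothing)\ge\tau$, return $\varnothing$. Set $\ell:=\lceil2/(\delta\epsilon)\rceil$.
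>
> **Step 2:** Run Buffers$(\ell,\kappa)$ in parallel for all integer powers $\kappa$ of $1+\delta$ with $\kappa\le(1+\delta)U$. Open the copy for $\kappa$ when the first element of cost at most $\kappa$ arrives.
>
> **Step 3:** After the pass, consider each copy, and let $H$ be the union of its buffers. If a buffer has reached $\tau$, make it a candidate. Otherwise, for each buffer $T_a$, run Algorithm 1 on the function $f(T_a\cup\cdot)$ over $H\setminus T_a$, with cost bound $\kappa$, threshold $(1-\delta\epsilon)\tau$, and accuracy $(1-\delta)\epsilon$. Make the union of its output with $T_a$ a candidate.
>
> **Step 4:** Return the cheapest candidate of value at least $\alpha(1-\epsilon)\tau$.

**Theorem 2** Let $0<\epsilon\le\delta^2$ and $U\ge OPT$. Algorithm 2 is deterministic and makes one pass in any order. It uses $\mathrm{poly}(n,1/\epsilon,\log(2+U/\min_xc(x)))$ queries and calls. With absolute implied constants:

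- its output $S$ has $f(S)\ge\alpha(1-\epsilon)\tau$;
- $c(S)\le\dfrac{(2\alpha-1)^2+O(\delta)}{2\epsilon^2}\cdot OPT$;
- the elements kept from the stream have total cost $O(U/(\delta^3\epsilon^2))$.

**Proof** Assume $f(\varnothing)<\tau$. Then a copy with $OPT\le\kappa<(1+\delta)OPT$ is opened. Each of its buffers costs at most $(\ell+1)\kappa=O(\delta/\epsilon^2)\kappa$. If one of them reaches $\tau$, it satisfies the first two claims.

Otherwise, Lemma 3(b) gives an index $a$ with $f(T_a\cup(O\cap H))\ge(1-\delta\epsilon)\tau$. Theorem 1 applies to the run for $T_a$, whose calls are calls to $\mathcal A$ on intervals with lower end $T_a$. The resulting candidate has value at least
$$\alpha(1-(1-\delta)\epsilon)(1-\delta\epsilon)\tau\ge\alpha(1-\epsilon)\tau,$$
and cost at most
$$\Big(\frac{C^2+15\delta}{2(1-\delta)^2\epsilon^2}+\ell+1\Big)\kappa .$$
This proves the first two claims.

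The query bound for Algorithm 1 does not depend on whether its guess is correct. The memory bound follows by summing $\ell(\ell+1)\kappa$ over the guesses. ■

For $\epsilon\le10^{-4}$, the choice $\delta=1/\lfloor\epsilon^{-1/2}\rfloor$ gives cost ratio $C^2/(2\epsilon^2)+O(\epsilon^{-3/2})$.

## 4 A Matching Lower Bound

The hard instance has three parts $V$, $Z$, and $W$. The large part $W$ contains a small hidden set $R$, and $Z$ contains a hidden set $P$. Selecting $P$ and avoiding the rest of $Z$ earns a small bonus. The bonus is cancelled by penalties unless most of $R$ is selected too.

The main task is to let the subroutine answer every call without exposing $P$. If a call offers less than about half of $W$, the bonus is cancelled, so $P$ is of no use. If it offers more, an expensive set that does not depend on $P$ is at least as good. The part $V$ carries a hidden cut that uses up the factor $\alpha$. For $\alpha=1$ it has no effect.

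### 4.1 Construction

Fix $\alpha$ and $\delta$, and set
$$M=\Big\lfloor\frac{(1-12\delta)C}{\epsilon}\Big\rfloor,\quad\mu=\frac1M,\quad\eta=\mu^2,\quad\gamma=\sqrt\mu,\quad b=(1-11\delta)C\mu,\quad\theta=1-\delta .$$
Throughout this section, $\epsilon$ is sufficiently small in terms of $\alpha$ and $\delta$. In particular, $\eta\ll b\ll\gamma\ll1$.

Let $N\ge2/\eta$ be a multiple of $2/\delta$, and put $k=N/\delta$. The ground set is the disjoint union $V\cup Z\cup W$, where $|V|=|Z|=N$ and $|W|=M^2k$. All costs equal $1$. The hidden sets are
$$V'\subset V,\ |V'|=N/2;\qquad P\subset Z,\ |P|=\theta N;\qquad R\subset W,\ |R|=k .$$
For a set $S$, write $[S]_X=|S\cap X|/|X|$ and define
$$\begin{gathered}v=[S]_V,\qquad d=\big|[S]_{V'}-[S]_{V\setminus V'}\big|,\\ z=[S]_Z,\qquad p=[S]_P,\qquad q=[S]_{Z\setminus P},\qquad w=[S]_W,\qquad r=[S]_R .\end{gathered}$$
Note that $z=\theta p+\delta q$ and $d\le1-|2v-1|$.

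We call $S$ *balanced* if $d$, $|p-q|$, and $|r-w|$ are all at most $\eta$. In that case $|p-z|\le\eta$ and $|q-z|\le\eta$ as well. A superscript $0$ will mark a version of a function that does not depend on the hidden sets.

**Functions of $S\cap V$.** Let $\ell_1=4\bar\alpha(1-v)$ and $\ell_2=4\bar\alpha v$. For $i=1,2$, put
$$g^0=C+4\bar\alpha v(1-v),\qquad g=g^0+\bar\alpha(d-\eta)_+^2,\qquad h_i=(g-\ell_i)_+,\qquad h_i^0=(g^0-\ell_i)_+ .$$

**Functions of $S\cap(Z\cup W)$.** Fix two smooth functions on $[0,1]$ that depend only on $\delta$:

- $\xi_1$ has slope in $[0,1]$, vanishes on $[0,2\delta]$, and equals $1-5\delta$ on $[1-2\delta,1]$;
- $\xi_2$ is non-increasing, equals $1$ on $[0,\delta^2]$, and vanishes on $[\delta,1]$.

Define
$$\begin{aligned}
\pi&=\delta^{-1}\max\{0,\ z-\theta,\ \theta(p-\theta-\eta)\},&\pi^0&=\delta^{-1}(z-\theta)_+,\\
\rho&=(\theta-z)_+,&\xi&=\xi_1(z)\xi_2(q),\\
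\Phi&=\eta^{-1}(\mu+2\eta-w)_+^2,&u&=2(1-r)(\mu-w)_+,\\
J_1&=(z-\theta)_+,&J_2&=\rho\,(\tfrac12-\delta-w)_+,\\
\Gamma&=\gamma\big(\delta z(\theta-z)-J_2\big),&\chi&=\delta^{-4}(p-q-1+\delta^2)_+^2 .
\end{aligned}$$
The two penalties are
$$t_1=(1-4\delta)\pi w+\delta J_1,\qquad t_2=(1-4\delta)(\rho\Phi+\xi u)+\delta J_2 .$$
Let $t_1^0$ and $t_2^0$ be obtained by replacing $\pi$ with $\pi^0$ and $\xi$ with $0$. Then $0\le t_i^0\le t_i$. Finally, define
$$f=g-t_1h_1-t_2h_2+\Gamma+b\chi,\qquad f^0=g^0-t_1^0h_1^0-t_2^0h_2^0+\Gamma .$$

The functions $\pi$, $\xi$, and $\chi$ take values in $[0,1]$. On a balanced set we have $g=g^0$, $\pi=\pi^0$, and $\chi=0$. We also have $\xi=0$ there, because $q<\delta$ forces $z\le2\delta$. Therefore
$$f(S)=f^0(S)\quad\text{for every balanced }S.\tag{3}$$
For $z\le\theta$ we have $\Gamma=\gamma\rho\,(\delta z-(\frac12-\delta-w)_+)$, and for $z>\theta$ we have $\Gamma=-\gamma\delta zJ_1$. It follows that
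$$-\gamma(J_1+J_2)\le\Gamma\le\gamma w,\qquad\text{and}\qquad\Gamma\le0\ \text{ if }w\le\tfrac12-2\delta.\tag{4}$$

### 4.2 Properties of the instance

**Lemma 6** The following statements hold for $i=1,2$.

(a) The functions $g$ and $g-h_i=\min\{g,\ell_i\}$ are non-negative submodular. Moreover, $h_1$ is non-decreasing, $h_2$ is non-increasing, and $h_i\le C$.

(b) We have $g^0-\alpha g\ge\bar\alpha C(1-d)\ge0$ and $h_i\ge C-4\bar\alpha(1-d)-\eta$.

(c) There is $\sigma=\sigma(\alpha)>0$ such that all numbers $s_1,s_2\ge0$ with $s=s_1+s_2\le1-\delta$ satisfy
$$(g^0-s_1h_1^0-s_2h_2^0)-\alpha(g-s_1h_1-s_2h_2)\ge\bar\alpha\sigma\delta s .$$

**Proof** (a) For two elements of $V$, the mixed second difference of $4v(1-v)$ is $-8/N^2$, and that of $(d-\eta)_+^2$ is at most $8/N^2$. So $g$ is submodular.

Since $2/N\le\eta$, the submodular function $g-\ell_2$ has non-positive marginal gains at $\varnothing$. It is therefore non-increasing, with maximum $C$. Complementation in $V$ preserves $g$ and exchanges $\ell_1$ with $\ell_2$, so $g-\ell_1$ is non-decreasing with maximum $C$. Now apply (F2) to $\min\{g,\ell_i\}=\ell_i-(\ell_i-g)_+$.

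(b) We have $d\le4v(1-v)$, so $g^0\ge C+\bar\alpha d$. Since $\alpha=C+\bar\alpha$,
$$g^0-\alpha g\ge\bar\alpha(g^0-\alpha d)\ge\bar\alpha C(1-d).$$
Also $2v\le2-d$ and $(d-\eta)_+^2\ge d^2-2\eta$. Hence
$$g-\ell_2=C-4\bar\alpha v^2+\bar\alpha(d-\eta)_+^2\ge C-4\bar\alpha(1-d)-\eta .$$
The bound for $g-\ell_1$ follows by complementation.

(c) The left side equals $(1-s)(g^0-\alpha g)+s_1E_1+s_2E_2$, where
$$E_i=\min\{g^0,\ell_i\}-\alpha\min\{g,\ell_i\}.$$
All three terms are non-negative by (b), which settles $\alpha=1$.

Let $\alpha<1$. We have $E_i\ge\min\{g^0,\ell_i\}-\alpha\ell_i$. This lower bound is a continuous function of $v$ alone, and at $v=1/2$ it equals $\min\{\alpha C,2\bar\alpha^2\}>0$. So there is $\sigma'=\sigma'(\alpha)>0$ such that $E_1,E_2\ge\sigma'$ whenever $|2v-1|\le\sigma'$. For all other $v$ we have $1-d>\sigma'$, and the first term is at least $\delta\bar\alpha C\sigma'$. Take $\sigma=C\sigma'$. ■

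**Lemma 7** We have $t_1+t_2\le1-\delta$, and $f$ is non-negative submodular.

**Proof** *Range.* We have $\Phi\le(1+2\mu)^2$ and $u\le2\mu$. If $\pi>0$, then $z>\theta^2$, so $\rho\le\delta$. Whether or not $\pi>0$, we obtain $\pi w+\rho\Phi+\xi u\le1+2\delta$. Since $J_1+J_2\le1$, this gives $t_1+t_2\le1-\delta$. Hence
$$g-t_1h_1-t_2h_2=(1-t_1-t_2)g+t_1\min\{g,\ell_1\}+t_2\min\{g,\ell_2\}\tag{5}$$
is at least $\delta C$. By (4), $f\ge\delta C-\gamma\ge0$.

*The penalty $t_1$.* We can write
$$\delta\pi=\big(\theta p+\max\{\delta q-\theta,\,-\theta(\theta+\eta)\}\big)_+ .$$
By (F1)–(F3), both $\pi$ and $t_1$ are non-decreasing and supermodular.

*The penalty $t_2$.* By (F1) and (F3), the functions $\rho$, $\Phi$, $u$, and $J_2$ are non-increasing and supermodular. The function $\rho+\xi$ is non-increasing in each of $z$ and $q$, because $\xi_1'\le1$ everywhere and $\xi_1'=0$ on $[1-2\delta,1]$.

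We claim that $\Phi-u$ is also non-increasing. Adding an element of $W$ raises $w$ by $\eta/k$ and $r$ by at most $1/k$. If $w\ge\mu$, then $u$ stays zero. If $w<\mu$, then $u$ drops by at most $(2(\mu-w)+2\eta)/k$, while $\Phi$ drops by at least $(2(\mu-w)+3\eta)/k$. This proves the claim. Since $\Phi-u$ vanishes when $W\subseteq S$, it is non-negative.

Now write
$$\rho\Phi+\xi u=(\rho+\xi)u+\rho(\Phi-u).\tag{6}$$
Each summand is a product of a function of $S\cap Z$ and a function of $S\cap W$, both non-negative and non-increasing. In particular, $t_2$ is non-increasing.

*Submodularity.* We check that the mixed second difference of $f$ is non-positive for every pair of distinct elements.

**Case 1:** Both elements are in $V$. Use (5) and Lemma 6(a).

**Case 2:** Exactly one element is in $V$. Only the terms $-t_ih_i$ contribute, and $t_i$ and $h_i$ are monotone in the same direction.

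**Case 3:** Neither element is in $V$, and at least one is in $W$. The second differences of $t_1$ and $J_2$ are non-negative. So is that of $\rho\Phi+\xi u$. For two elements of $W$ this follows from the supermodularity of $\Phi$ and $u$, and otherwise it follows from (6). No other term contributes.

**Case 4:** Both elements are in $Z$. One element changes $z$, $p$, and $q$ by at most $1/(\delta N)$, and $\xi$ and $\chi$ have Lipschitz gradients in these variables. So their second differences are at most $\Lambda/N^2$ in absolute value, for some $\Lambda=\Lambda(\delta)$. The terms of $f$ containing $\xi$ or $\chi$ therefore contribute at most $3\mu\Lambda/N^2$. The term $\gamma\delta z(\theta-z)$ contributes $-2\gamma\delta/N^2$, and all remaining terms contribute at most $0$. The sum is negative for small $\mu$, since $\gamma=\sqrt\mu$. ■

The next lemma is the key step. It shows that a call with balanced ends can be answered without knowing the hidden sets.

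**Lemma 8** If $A\subseteq B$ are balanced, then $\max_{[A,B]}f^0\ge\alpha\max_{[A,B]}f$.

**Proof** Let $S\in[A,B]$ be arbitrary. We find $S'\in[A,B]$ with $f^0(S')\ge\alpha f(S)$. Functions without an argument are evaluated at $S$.

**Case 1:** $\chi=0$. Take $S'=S$, and put $t^0=t_1^0+t_2^0$. We have $f(S)\le g-t_1^0h_1-t_2^0h_2+\Gamma$, and (4) gives $\Gamma\ge-\gamma t^0/\delta$. By Lemma 6(c),
$$f^0(S)-\alpha f(S)\ge\bar\alpha\sigma\delta t^0+\bar\alpha\Gamma\ge\bar\alpha t^0(\sigma\delta-\gamma/\delta)\ge0 .$$

In the remaining cases $\chi>0$, so $p>1-\delta^2$, $q<\delta^2$, and $z\ge\theta(1-\delta^2)$. Since $A$ and $B$ are balanced,
$$z(A)\le q(A)+\eta\le\delta^2+\eta\le\tfrac12,\qquad z(B)\ge p(B)-\eta\ge1-\delta^2-\eta\ge\theta .$$
We can therefore choose $S'\in[A,B]$ with $S'\cap V=S\cap V$ and $S'\cap W=B\cap W$, and with $z(S')$ equal to whichever of $1/2$ and $\theta$ we wish.

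**Case 2:** $\chi>0$ and $w(B)\ge1/2-\delta$. Take $z(S')=1/2$. Then $t_1^0$, $t_2^0$, and $J_2$ vanish at $S'$, so
$$f^0(S')\ge g^0+\gamma\delta/5 .$$
At $S$ we have $z(\theta-z)\le\delta^2$, so
$$f(S)\le g+\gamma\delta^3+b\le g+\gamma\delta/5 .$$
The claim follows from $g^0\ge\alpha g$.

**Case 3:** $\chi>0$ and $w(B)<1/2-\delta$. Take $z(S')=\theta$, which gives $f^0(S')=g^0$.

Since $B$ is balanced, $r\le r(B)\le1/2$, and hence $u\ge(\mu-w)_+$. Also $\pi\ge\theta(\delta-\delta^2-\eta)/\delta\ge1-3\delta$ and $\xi=1-5\delta$. Thus
$$t_1+t_2\ge(1-4\delta)(1-5\delta)\big(w+(\mu-w)_+\big)\ge(1-9\delta)\max\{w,\mu\}.$$

Suppose first that $h_1,h_2\ge(1-\delta)C$. By (4) and $\gamma\le\delta C$,
$$t_1h_1+t_2h_2\ge(1-10\delta)C\max\{w,\mu\}\ge\gamma w+b\ge\Gamma+b\chi .$$
So $f(S)\le g$, and $\alpha f(S)\le g^0$.

Otherwise, Lemma 6(b) gives $4\bar\alpha(1-d)>\delta C-\eta$, and therefore
$$g^0-\alpha g\ge\delta C^2/5\ge\gamma+b .$$
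Since $f(S)\le g+\gamma+b$, we again obtain $\alpha f(S)\le g^0$. ■

### 4.3 Query lower bound

**Theorem 3** Fix $\alpha\in(1/2,1]$ and $\delta$. For every sufficiently small $\epsilon>0$, there is $\zeta>0$ such that the following holds for infinitely many $n$. Consider any randomized black-box algorithm that makes at most $e^{\zeta n}$ queries and calls. There are a unit-cost instance on $n$ elements and an $\alpha$-maximizer for which, with probability at least $1-e^{-\zeta n}$, the output $S$ violates at least one of these conditions:

- $f(S)\ge\alpha(1-\epsilon)\tau$;
- $c(S)\le(1-32\delta)\dfrac{(2\alpha-1)^2}{2\epsilon^2}\cdot OPT$.

**Proof** Use the instance above with $\tau=1+b-2\eta$.

*The optimum is cheap.* At $V'\cup P\cup R$ we have $g\ge1-\eta$, $t_1\le w=\eta$, $t_2=\Gamma=0$, and $\chi=1$. So this set is feasible, and
$$OPT\le k+2N=(1+2\delta)k .$$

*Good balanced sets are expensive.* Since $b\ge(1+\delta)\epsilon$ and $\eta=O(\epsilon^2)$, we have $(1-\epsilon)\tau>1$. If $S$ is balanced and $w\le1/2-2\delta$, then (3) and (4) give
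$$f(S)\le g^0\le\alpha<\alpha(1-\epsilon)\tau .$$
Using $M\ge(1-13\delta)C/\epsilon$, we see that a balanced set meeting the first condition has
$$\frac{c(S)}{OPT}>\frac{(1/2-2\delta)M^2}{1+2\delta}\ge(1-32\delta)\frac{C^2}{2\epsilon^2}.$$

*The subroutine.* Let $\mathcal A^0(A,B)$ be the first maximizer of $f^0$ on $[A,B]$, in a fixed order of the subsets of $G$. If $A$, $B$, and $\mathcal A^0(A,B)$ are all balanced, set $\mathcal A(A,B)=\mathcal A^0(A,B)$. Otherwise let $\mathcal A(A,B)$ be a maximizer of $f$ on $[A,B]$. By (3) and Lemma 8, $\mathcal A$ is an $\alpha$-maximizer for $f$, for every choice of the hidden sets.

*The output is balanced.* Choose $V'$, $P$, and $R$ independently and uniformly. A fixed set $S$ is balanced if $[S]_{V'}$, $[S]_P$, $[S]_{Z\setminus P}$, and $[S]_R$ are all within $\eta/2$ of their means. Each is the mean of a sample of at least $\delta N$ elements drawn without replacement. By Hoeffding's inequality [15], $S$ is unbalanced with probability at most $8e^{-\eta^2\delta N/2}$.

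Fix the random bits of the algorithm, and run it with $f^0$ and $\mathcal A^0$ for at most $e^{\zeta n}$ queries and calls. This run does not depend on the hidden sets. Its value queries, the ends of its calls, the answers to its calls, and its output form a fixed list of at most $3e^{\zeta n}+1$ sets. If all of them are balanced, then by induction the run with $f$ and $\mathcal A$ is identical, and its output is balanced.

The probability that some set on the list is unbalanced is at most $8(3e^{\zeta n}+1)e^{-\eta^2\delta N/2}$. Since $n=(2+M^2/\delta)N$, this is at most $e^{-\zeta n}$ for small enough $\zeta$ and all large $N$. Averaging over the random bits and then fixing the hidden sets completes the proof. ■

Theorem 3 remains true for functions with $f(\varnothing)=0$. Lowering $f(\varnothing)$ and $f^0(\varnothing)$ to zero preserves submodularity and (3), and in Lemma 8 the set $S'$ is non-empty whenever $S$ is.

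We now apply Theorem 2 with $U=c(G)$, combine it with Theorem 3, and let $\delta\to0$.

**Theorem 4** For every fixed $\alpha\in(1/2,1]$, the optimal black-box cost ratio of Definition 2 satisfies
$$\lim_{\epsilon\to0}\ \epsilon^2\,\beta(\alpha,\epsilon)=\frac{(2\alpha-1)^2}{2}.$$

## 5 Conclusion

We have determined the asymptotically optimal cost of a black-box reduction from non-monotone submodular cover to unconstrained maximization. For every fixed $\alpha>1/2$, the order $1/\epsilon^2$ in Refs. [2, 3] is necessary, while the constant $4$ can be replaced by $(2\alpha-1)^2/2$ and by nothing smaller. To leading order, one deterministic pass does as well as any randomized offline reduction.

The lower bound concerns subroutines that are applied to $f$ with some elements fixed. It does not rule out better algorithms for a particular class of functions, or algorithms that can also maximize a modified objective such as $f-\lambda c$. The optimal ratio when the cost is bounded only in expectation also remains open.
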